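\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{On the growth of compensators of bounded matrix submartingales and a matrix shift inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y$ be the compensator of a submartingale whose values are Hermitian $d\times d$ matrices with spectrum in $[0,1]$. For $d=1$ and $0<\lambda<1$ it is known that $Ee^{\lambda Y_n}\le 1/(1-\lambda)$. We show that if $d$ is unrestricted, then the supremum of $d^{-1}E\tr e^{\lambda Y_n}$ grows exponentially in $n$ for every $\lambda>0$. As $\lambda\to0$, the rate of growth is $\exp(-\pi^2/\lambda+O(\lambda^{-1/2}))$. The supremum of $E\|Y_n\|$ is asymptotic to $\pi^{-2}\log d\,\log(n/\log d)$ when $\log n\ll\log d\ll n$. For $d=n^{\kappa+o(1)}$, $\kappa>0$, this formula holds if and only if $\kappa$ is an integer. We also find the asymptotics of the largest $L^m$ norms and log-tails in the corresponding ranges. The main tool is a matrix version of the exponential case of the shift inequality of Galtchouk and Sonin.
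\end{abstract}

{\bf 1. Introduction.} Fix a filtration $(\F_t)_{t\ge0}$ and write $E_t=E(\cdot|\F_t)$. Hermitian matrices are ordered as quadratic forms, $\one$ is the identity matrix, and $\tau(Z)=d^{-1}E\tr Z$ for a random $d\times d$ matrix $Z$. Let $G_d$ be the class of adapted sequences $X$ of Hermitian $d\times d$ matrices, on arbitrary filtered probability spaces, such that
\[
0\le X_t\le\one,\qquad A_t:=E_tX_{t+1}-X_t\ge0 .
\]
The compensator of $X$, that is, the predictable part of its Doob decomposition, is $Y_n=A_0+\dots+A_{n-1}$. We have $0\le Y_n\le n\one$ and
\begin{equation}\label{adm}
E_s(A_s+\dots+A_{n-1})\le\one,\qquad 0\le s<n,
\end{equation}
because the left side equals $E_sX_n-X_s$. Call an adapted sequence $A_0,\dots,A_{n-1}\ge0$ {\it admissible} if it satisfies (\ref{adm}). Every admissible sequence comes from an element of $G_d$, namely $X_s=\one-E_s\sum_{s\le t<n}A_t$.

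For $d=1$, Galtchouk and Sonin \cite{GS} showed that $\sup_XEe^{\lambda Y_n}$ tends to $1/(1-\lambda)$ if $0<\lambda<1$, and to infinity if $\lambda\ge1$. (They require $X_0=0$. This does not matter, since replacing $X_0$ by $0$ can only increase $Y_n$.)

Matrices behave differently, as a version of the examples in \cite{NPTV,M} shows. Let $N\ge3$, let $\varepsilon_0,\dots,\varepsilon_{N-1}$ be independent symmetric signs, and let $\F_t=\sigma(\varepsilon_j:j\le t)$. With $e_0,\dots,e_{N-1}$ the standard basis of $\mathbb R^N$, put
\[
A_t=v_tv_t^*,\qquad v_t=\sum_{j\le t}\frac{\varepsilon_je_j}{\pi(t-j+1)},\qquad 0\le t<N .
\]
The matrix $E_s\sum_{t\ge s}A_t$ is block diagonal. Its block on the coordinates $j>s$ is diagonal, with entries at most $1/6$. Its block on the coordinates $j\le s$ is unitarily equivalent to $\Gamma^*\Gamma$, where $\Gamma$ is a submatrix of $(1/(\pi(i+j+1)))_{i,j\ge0}$. Hilbert's inequality gives $\|\Gamma\|\le1$, so the sequence is admissible. Testing on the unit vector $N^{-1/2}\sum_j\varepsilon_je_j$, we get for every choice of signs
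\begin{equation}\label{ex}
\|Y_N\|\ge\frac1{\pi^2N}\sum_{k=1}^N\Big(1+\frac12+\dots+\frac1k\Big)^2\ge\Big(\frac{\log N!}{\pi N}\Big)^2\ge\frac{(\log N-1)^2}{\pi^2}.
\end{equation}
Hence $\tau(e^{\lambda Y_N})\ge N^{-1}\exp(\lambda(\log N-1)^2/\pi^2)\to\infty$ for every $\lambda>0$.

So the limit studied in \cite{GS} is infinite for all exponential functions, and the question becomes how much a compensator can gain in a given time $n$. Put
\[
c_n(f)=\sup_{d\ge1}\ \sup_{X\in G_d}\tau(f(Y_n)),\qquad D_n(d)=\sup_{X\in G_d}E\|Y_n\|,
\]
and let $p_n(y)$ be $c_n(f)$ for the indicator $f$ of $[y,\infty)$. Our main results are Theorem 1 and the shift inequality (\ref{shift}). In (b)--(d) the parameters $m,y,d$ depend on $n$, and $n\to\infty$.\medskip

{\bf Theorem 1.} {\it (a) For every $\lambda>0$ the limit $\gamma(\lambda)=\lim_nn^{-1}\log c_n(e^{\lambda x})$ exists and is positive. As $\lambda\to0$,
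\[
\gamma(\lambda)=\exp\Big(-\frac{\pi^2}{\lambda}+O(\lambda^{-1/2})\Big).
\]

(b) If $m/\log n\to\infty$ and $m/n\to0$, then
\[
c_n(x^m)^{1/m}\sim\frac{m}{e\pi^2}\log\frac nm .
\]

(c) If $y/\log^2n\to\infty$ and $y/n\to0$, then
\[
\log p_n(y)\sim-\frac{\pi^2y}{\log(n/y)} .
\]

(d) If $\log d/\log n\to\infty$ and $(\log d)/n\to0$, then
\begin{equation}\label{norm}
D_n(d)\sim\frac1{\pi^2}\,\log d\,\log\frac n{\log d}.
\end{equation}
If $\log d/\log n\to\kappa\in(0,\infty)$, then (\ref{norm}) holds if and only if $\kappa$ is an integer.}\medskip

For numbers, and for diagonal matrices, the bound $1/(1-\lambda)$ gives the upper bounds $m/e$, $-y$ and $\log d$ in (b), (c) and (d), up to factors $1+o(1)$. So the price of noncommutativity is a logarithm of the available time, divided by $\pi^2$.

It is essential in (a) that $d$ is unrestricted. For fixed $d$ and $\epsilon>0$, the norm $\|Y_n\|$ is at most $1+\epsilon$ times the maximum of a fixed finite number of scalar compensators $\langle Y_nv,v\rangle$. Hence the exponential moments with $\lambda<1$ stay bounded.\medskip

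{\bf Remark 1.} Condition (\ref{adm}) is the matrix Carleson condition. The closest earlier work is that of Nazarov, Pisier, Treil and Volberg \cite{NPTV}, who found the order $\log^2d$ of the constant in the matrix Carleson embedding theorem; see also Mei \cite{M}. For increasing $X$, the $L^m$ norm of $Y_n$ is the subject of Junge's dual Doob inequality \cite{J}. Its constant has order $m^2$ \cite{JX}, and equals $m$ for $1\le m\le2$ \cite{SZ}. These results do not involve $n$, and moment bounds of order $m^2$ give only tails $e^{-c\sqrt y}$.

The horizon does enter the matrix Azuma and Freedman inequalities \cite{T} and their von Neumann algebra versions \cite[Lemma 3.1]{JOWZ}. Applied to the martingale $X-Y$, whose increments are bounded, they give $\gamma(\lambda)=O(\lambda^2)$ and $D_n(d)=O(\sqrt{n\log 2d})$. To our knowledge, even the orders of magnitude in (b), (c) and the first part of (d), and the order of $\log\gamma(\lambda)$, were not known.\medskip

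The proof has three parts.\medskip

{\bf A.} We test $Y_n$ against a random matrix $\rho$ with $0\le\rho\le\one$, and split $\tau(\rho Y_n)$ into scales by means of the resolvents of a Volterra operator. The entropy of $E_0\rho$ counts the scales that matter, and each increment $A_t$ is felt, on average, on a range of scales of logarithmic length about $\log n$. The outcome is an entropy inequality with the constant
\[
\theta(n,w)=\Big(\sqrt2+\frac{w+3}{\pi w}\sqrt{\log 2n+6w}\Big)^2,
\]
where $w\ge1$ is a free parameter, the width of one scale.\medskip

{\bf B.} In \cite{GS} a shift inequality turns the problem into a recursion in $n$. For scalar exponentials it is just the identity $Ee^{\lambda(a+Y)}=e^{\lambda a}Ee^{\lambda Y}$. For matrices there is no such identity, and part A yields the following substitute.\medskip

{\bf Theorem 2.} {\it Let $X\in G_d$, and let $H$ be a bounded $\F_0$-measurable Hermitian matrix.

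(a) If $n\ge1$, $w\ge1$ and $0\le\lambda\le\lambda(n,w):=w/((w+1)\theta(n,w))$, then
\begin{equation}\label{shift}
\tau(e^{H+\lambda Y_n})\le e^{2w}\,\tau(e^H).
\end{equation}

(b) For each $0<\mu<\pi^2$ there is a constant $C_\mu$, depending only on $\mu$, such that for all $n\ge2$
\[
\tau\big(e^{H+\mu Y_n/\log n}\big)\le C_\mu\,\tau(e^H).
\]
For $\mu>\pi^2$ there is no such constant, even if $H=0$.}\medskip

Most of the upper bounds in Theorem 1 come from applying (\ref{shift}) on successive blocks of time.\medskip

{\bf C.} The lower bounds come from running copies of the example (\ref{ex}) one after another. Each new copy acts on a randomly chosen subspace, which keeps the sequence admissible.\medskip

Part A occupies Sections 2 and 3, part B Section 4, and part C Section 5. Theorem 1 is proved in Section 6, and Section 7 lists open problems. Sections 2--4 use only the trace property and the basic properties of conditional expectations. So Theorem 2 and the upper bounds in Theorem 1(a)--(c) hold, with the same proofs, for any filtration of a von Neumann algebra with a faithful normal tracial state.\bigskip

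{\bf 2. A Volterra operator.}\medskip

Let $\M$ be the algebra of bounded random $d\times d$ matrices, and let $\M_t$ consist of the $\F_t$-measurable ones. The spaces $L^2(\M)$ and $L^2(\M_t)$ carry the inner product $\langle z,z'\rangle=\tau(zz'^*)$. All Hilbert space norms are written $\|\cdot\|_2$.

Fix an admissible sequence $A_0,\dots,A_{n-1}$ and $\rho\in\M$ with $0\le\rho\le\one$. Put
\[
\alpha_t=A_t^{1/2},\qquad \rho_t=E_t\rho,\qquad R_t=\alpha_t\rho_t\alpha_t,\qquad \Lambda=\tau(\rho Y_n)=\sum_t\tau(R_t).
\]
Let $\K=\bigoplus_{t=0}^{n-1}L^2(\M_t)$ be the Hilbert space of adapted sequences. It contains $\alpha=(\alpha_t)$. Define $S_t:L^2(\M_t)\to L^2(\M)$ and $S:\K\to L^2(\M)$ by
\[
S_tk_t=k_t\alpha_t\rho^{1/2},\qquad Sk=\sum_tS_tk_t .
\]
Then $S_t^*z=E_t(z\rho^{1/2})\alpha_t$, and $S_t^*S_t$ is right multiplication by $R_t$. Our Volterra operator $V:\K\to\K$ is
\[
(Vk)_t=S_t^*\Big(\sum_{s<t}S_sk_s+\frac12S_tk_t\Big)=\sum_{s<t}k_s\alpha_s\rho_t\alpha_t+\frac12k_tR_t .
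\]
The first expression shows that
\begin{equation}\label{acc}
V+V^*=S^*S .
\end{equation}
Hence the spectrum of $V$ lies in the closed right half-plane, and $T_\xi=(1+\xi V)^{-1}$ exists for $\xi>0$.

The second expression shows that $V$ is {\it causal}: it preserves the subspace of sequences that vanish before time $s$, and on this subspace it commutes with left multiplication by $\M_s$. The operator $T_\xi$ is causal too, since the equation $k+\xi Vk=l$ is solved one coordinate at a time.

For a probability measure $\nu$ on an interval $[a,b]$, $0<a\le b$, put
\[
F=\int T_\xi\,\nu(d\xi),\qquad I=\iint\frac{\nu(d\xi)\nu(d\zeta)}{\xi+\zeta}.
\]
Note that any continuous family of Hilbert space vectors $z^\xi$ satisfies
\begin{equation}\label{pos}
\iint\frac{\langle z^\xi,z^\zeta\rangle}{\xi+\zeta}\,\nu(d\xi)\nu(d\zeta)=\int_0^\infty\Big\|\int e^{-\xi u}z^\xi\,\nu(d\xi)\Big\|_2^2du\ge0 .
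\end{equation}

The first lemma rests on the energy identity from the theory of characteristic functions of Volterra operators \cite{GK}.\medskip

{\bf Lemma 1.} {\it Let $z\in L^2(\M)$ and $k=FS^*z$. Then

a) $\|k\|_2^2\le I\|z\|_2^2$;

b) for each $t$ there is $g_t\in L^2(\M_t)$ with $k_t=g_tR_t^{1/2}$ and $\|g_t\|_2\le\|z\|_2$.}\medskip

Proof. Put
\[
k^\xi=T_\xi S^*z,\qquad z_t^\xi=z-\xi\sum_{s<t}S_sk_s^\xi,\qquad \bar z_t^\xi=\tfrac12(z_t^\xi+z_{t+1}^\xi).
\]
The equation $k^\xi+\xi Vk^\xi=S^*z$ says that $k_t^\xi=S_t^*\bar z_t^\xi$. Therefore
\[
\langle z_t^\xi,z_t^\zeta\rangle-\langle z_{t+1}^\xi,z_{t+1}^\zeta\rangle=\langle\xi S_tk_t^\xi,\bar z_t^\zeta\rangle+\langle\bar z_t^\xi,\zeta S_tk_t^\zeta\rangle=(\xi+\zeta)\langle k_t^\xi,k_t^\zeta\rangle .
\]
Summation over $t$ gives $(\xi+\zeta)\langle k^\xi,k^\zeta\rangle=\|z\|_2^2-\langle z_n^\xi,z_n^\zeta\rangle$. Divide by $\xi+\zeta$, integrate, and use (\ref{pos}). This proves a).

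The case $\xi=\zeta$ shows that $\|z_t^\xi\|_2$ is nonincreasing in $t$. Hence $k_t=S_t^*\bar z_t$, where $\bar z_t=\int\bar z_t^\xi\,\nu(d\xi)$ has norm at most $\|z\|_2$. Let $S_t=U_t|S_t|$ be the polar decomposition. Since $|S_t|$ is right multiplication by $R_t^{1/2}$, b) holds with $g_t=U_t^*\bar z_t$. \hfill$\Box$\medskip

The second lemma is where admissibility is used.\medskip

{\bf Lemma 2.} {\it Let $l\in\K$, let $u_s$ be a nonnegative continuous function of $R_s$, and let $k_s=l_su_s$. Then
\[
|\langle VFk,\alpha\rangle|^2\le I\,\|l\|_2^2\sum_s\tau\Big(u_s^2\,\frac{2R_s}{2+aR_s}\Big).
\]}

Proof. By density we may assume that the $l_s$ are bounded. Fix $s$, let $f\in\K$ have $u_s$ in place $s$ and zeros elsewhere, and put $h^\xi=T_\xi f$ and $W^s=VFf$. From $\xi Vh^\xi=f-h^\xi$ and (\ref{acc}) we get
\[
(\xi+\zeta)\langle Vh^\xi,Vh^\zeta\rangle=\langle f,Vh^\zeta\rangle+\langle Vh^\xi,f\rangle-\langle Sh^\xi,Sh^\zeta\rangle .
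\]
The sequence $h^\xi$ vanishes before time $s$, and $h_s^\xi=u_s(1+\xi R_s/2)^{-1}$. Thus for $\xi\ge a$
\[
\langle Vh^\xi,f\rangle=\tau\Big(u_s^2\,\frac{R_s}{2+\xi R_s}\Big)\le\tau\Big(u_s^2\,\frac{R_s}{2+aR_s}\Big).
\]
Using (\ref{pos}) again, we obtain
\begin{equation}\label{W}
\|W^s\|_2^2\le I\,\tau\Big(u_s^2\,\frac{2R_s}{2+aR_s}\Big).
\end{equation}

By causality $VFk=\sum_sl_sW^s$, and $W^s_t=0$ for $t<s$. The trace property and the Cauchy--Schwarz inequality give
\[
|\langle VFk,\alpha\rangle|^2=\Big|\sum_{s\le t}\tau(\alpha_tl_sW_t^s)\Big|^2\le\Big(\sum_{s\le t}\tau(l_s^*A_tl_s)\Big)\sum_s\|W^s\|_2^2 .
\]
Since $l_s$ is $\F_s$-measurable, (\ref{adm}) implies $\sum_{t\ge s}\tau(l_s^*A_tl_s)\le\|l_s\|_2^2$. It remains to apply (\ref{W}). \hfill$\Box$\medskip

The constant $\pi$ comes from the choice of $\nu$. We take a square root, as in Landau's sharp bound for the partial sums of a bounded power series \cite{L}.\medskip

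{\bf Lemma 3.} {\it Let $a<b$, and let $\nu(d\xi)=d\xi/(\pi\sqrt{(\xi-a)(b-\xi)})$ be the arcsine law on $[a,b]$. Then
\[
T_a-T_b=(b-a)VF^2,\qquad (b-a)I\le\frac1\pi\log\frac{4b}a .
\]}

Proof. The Stieltjes transform of the arcsine law satisfies
\begin{equation}\label{st}
\Big(\int\frac{\nu(d\xi)}{z+\xi}\Big)^2=\frac1{(z+a)(z+b)},\qquad z\in\mathbb C\setminus[-b,-a].
\end{equation}
Replacing $z$ by $1/z$, we see that the square of $\int(1+\xi z)^{-1}\nu(d\xi)$ equals $(1+az)^{-1}(1+bz)^{-1}$ in a neighbourhood of the closed right half-plane. The holomorphic functional calculus gives $F^2=T_aT_b$, and the first assertion follows from the resolvent identity.

Next, $(\xi+\zeta)^{-1}=(2\pi)^{-1}\int_{\mathbb R}(\xi+i\omega)^{-1}(\zeta-i\omega)^{-1}d\omega$. So by (\ref{st})
\[
\pi I=\int_0^\infty\frac{d\omega}{\sqrt{(\omega^2+a^2)(\omega^2+b^2)}} .
\]
The substitution $\omega\to ab/\omega$ shows that $[0,\sqrt{ab}]$ carries half of this integral. Hence, with $r=b/a$,
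\[
\pi bI\le2\int_0^{\sqrt{ab}}\frac{d\omega}{\sqrt{\omega^2+a^2}}=2\log(\sqrt r+\sqrt{r+1})\le\log(4r+2).
\]
Finally $(1-1/r)\log(4r+2)\le\log4r$, because $\log(1+\frac1{2r})\le\frac1{2r}\le\frac1r\log(4r+2)$. \hfill$\Box$\bigskip

{\bf 3. From the Volterra operator to an entropy inequality.}\medskip

Keep the notation of Section 2, and suppose that $\Lambda>0$. Put $\delta=\tau(\rho)$, and let $\sigma$ be either $E_0\rho$ or $\delta\one$. For $w\ge1$ and $j=0,1,\dots$ define
\[
a_j=\frac\delta\Lambda\,e^{jw},\qquad P_j=1_{[0,e^{-jw}]}(\sigma),\qquad \delta_j=\tau(P_j\sigma),
\]
\[
\psi(r)=\min\{1,\ ne^wr,\ 2/r\},\qquad \Lambda_j=\sum_t\tau\big(R_t\,\psi(a_jR_t)\big),
\]
where $\psi(0)=0$.\medskip

{\bf Proposition 1.} {\it For either choice of $\sigma$,}
\begin{equation}\label{scales}
\Lambda\le\sqrt{2\delta\Lambda}+\frac{w+3}\pi\sum_{j\ge0}\sqrt{\delta_j\Lambda_j}.
\end{equation}

Proof. Let $\beta=(\rho_t\alpha_t)\in\K$. Then $\langle\beta,\alpha\rangle=\Lambda$, and $\|\beta\|_2^2\le\Lambda$ because $\rho_t^2\le\rho_t$. If $P$ is a spectral projection of $\sigma$, then $P\in\M_0$ and
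\begin{equation}\label{Pb}
P\beta=S^*(P\rho^{1/2}),\qquad \|P\rho^{1/2}\|_2^2=\tau(P\sigma).
\end{equation}
Put $Q_j=P_j-P_{j+1}$. Since $P_0=\one$, for every $J$ we have
\[
\beta=a_0VT_{a_0}\beta+\sum_{j<J}T_{a_{j+1}}Q_j\beta+\sum_{j<J}(T_{a_j}-T_{a_{j+1}})P_j\beta+T_{a_J}P_J\beta .
\]
We pair each term with $\alpha$. If $\nu$ is the point mass at $a$, then $F=T_a$ and $I=1/(2a)$. So by Lemma 1 the last term has squared norm at most $\delta/(2a_J)$, and it disappears as $J\to\infty$.

For the first term, Lemma 2 with $u_s=\one$ gives
\[
a_0|\langle VT_{a_0}\beta,\alpha\rangle|\le\Lambda\sqrt{a_0/2}=\sqrt{\delta\Lambda/2}.
\]

In the first sum, $T_{a_{j+1}}$ commutes with left multiplication by $Q_j$, so $\alpha$ may be replaced by $Q_j\alpha$. By (\ref{adm}),
\[
\|Q_j\alpha\|_2^2=\tau(Q_jE_0Y_n)\le\tau(Q_j)\le e^{(j+1)w}\tau(Q_j\sigma).
\]
Lemma 1 and (\ref{Pb}) now give $|\langle T_{a_{j+1}}Q_j\beta,\alpha\rangle|\le\tau(Q_j\sigma)/\sqrt{2a_0}$. The total is at most $\delta/\sqrt{2a_0}=\sqrt{\delta\Lambda/2}$.

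Consider the $j$-th term of the second sum. Let $\nu$ be the arcsine law on $[a_j,a_{j+1}]$, and let $k=FP_j\beta$. By Lemma 3 this term equals $(a_{j+1}-a_j)VFk$. By Lemma 1 and (\ref{Pb}), $\|k\|_2^2\le I\delta_j$ and $k_t=g_tR_t^{1/2}$ with $\|g_t\|_2^2\le\delta_j$. Put
\[
\eta=\frac1{na_{j+1}},\qquad l_t=g_t(R_t+\eta)^{1/2},\qquad u_t=\Big(\frac{R_t}{R_t+\eta}\Big)^{1/2}.
\]
Then $k_t=l_tu_t$. Since there are only $n$ times $t$,
\[
\|l\|_2^2=\|k\|_2^2+\eta\sum_t\|g_t\|_2^2\le(I+1/a_{j+1})\,\delta_j .
\]
Also $2u_t^2/(2+a_jR_t)\le\psi(a_jR_t)$, because $1/\eta=ne^wa_j$. Lemmas 2 and 3 give
\begin{align*}
(a_{j+1}-a_j)|\langle VFk,\alpha\rangle|&\le(a_{j+1}-a_j)\sqrt{I(I+1/a_{j+1})}\,\sqrt{\delta_j\Lambda_j}\\
&\le\Big(\frac{w+\log4}\pi+\frac12\Big)\sqrt{\delta_j\Lambda_j}.
\end{align*}
As $\log4+\pi/2<3$, the three estimates add up to (\ref{scales}). \hfill$\Box$\medskip

{\bf Proposition 2.} {\it If $0\le\rho\le\one$, $\sigma=E_0\rho$ and $w\ge1$, then}
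\[
\tau(\rho Y_n)\le\theta(n,w)\,\tau(w\sigma-\sigma\log\sigma).
\]

Proof. We may assume that $\Lambda>0$. Put $h=\tau(w\sigma-\sigma\log\sigma)$, so that $h\ge\delta$. A number $r\in(0,1]$ satisfies $r\le e^{-jw}$ for at most $1+w^{-1}\log(1/r)$ values of $j\ge0$. Hence $\sum_j\delta_j\le h/w$.

The function $\psi$ equals $1$ on $[e^{-w}/n,2]$. A geometric progression with ratio $e^w$ has at most $w^{-1}\log2n+2$ points in this interval. On each side of the interval, the values of $\psi$ along the progression have sum at most $1/(1-e^{-w})<2$. Hence $\sum_j\Lambda_j\le(w^{-1}\log2n+6)\Lambda$.

Apply the Cauchy--Schwarz inequality in (\ref{scales}) and divide by $\sqrt\Lambda$. The result is $\sqrt\Lambda\le\sqrt{\theta(n,w)h}$. \hfill$\Box$\bigskip

{\bf 4. The shift inequality (\ref{shift}) and the recursion in $n$.}\medskip

We use Klein's inequality (see \cite{C}): if $f,g\in\M$ are positive and $g$ has a bounded inverse, then
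\begin{equation}\label{klein}
-\tau(f\log f)\le-\tau(f\log g)+\tau(g)-\tau(f).
\end{equation}

Proof of Theorem 2. (a) Put
\[
Z=\tau(e^{H+\lambda Y_n}),\qquad \rho=e^{H+\lambda Y_n}/Z,\qquad \sigma=E_0\rho,
\]
and $\Delta=\tau(\rho\log\rho)-\tau(\sigma\log\sigma)$. Both $\rho$ and $\sigma$ are bounded and have bounded inverses, and $\tau(\rho)=\tau(\sigma)=1$.

This $\rho$ need not be below $\one$, so we cut it into layers. For $v>0$ let $\chi_v=1_{(v,\infty)}(\rho)$ and $\sigma_v=E_0\chi_v$. Then $\rho=\int_0^\infty\chi_v\,dv$ and $\sigma=\int_0^\infty\sigma_v\,dv$. Proposition 2, applied to each $\chi_v$, gives
\begin{equation}\label{layer}
\tau(\rho Y_n)\le\theta(n,w)\Big(w-\int_0^\infty\tau(\sigma_v\log\sigma_v)\,dv\Big).
\end{equation}

Let $g_v=(w+1)^{-1}\min(1,\sigma/v)^{1+1/w}$, defined by the functional calculus of $\sigma$. Then $\int_0^\infty\tau(g_v)\,dv=1=\int_0^\infty\tau(\sigma_v)\,dv$. By (\ref{klein}),
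\[
-\int_0^\infty\tau(\sigma_v\log\sigma_v)\,dv\le\log(w+1)+\Big(1+\frac1w\Big)\int_0^\infty\tau\big(\sigma_v\log^+(v/\sigma)\big)\,dv .
\]
We have $\log^+(v/\sigma)=\log v-\log\sigma+\log^+(\sigma/v)$ and $0\le\sigma_v\le\one$. So the last integrand is at most
\[
\tau(\chi_v)\log v-\tau(\sigma_v\log\sigma)+\tau(\log^+(\sigma/v)).
\]
These three terms have integrals $\tau(\rho\log\rho)-1$, $-\tau(\sigma\log\sigma)$ and $1$. Their sum is $\Delta$, and in particular $\Delta\ge0$. Since $\lambda\theta(n,w)(1+1/w)\le1$, (\ref{layer}) yields
\[
\lambda\tau(\rho Y_n)\le\Delta+w+\log(w+1)\le\Delta+2w .
\]
Finally, $\tau(\rho H)=\tau(\sigma H)$, and therefore
\begin{align*}
\log Z&=\tau(\sigma H)+\lambda\tau(\rho Y_n)-\tau(\rho\log\rho)\\
&\le\tau(\sigma H)-\tau(\sigma\log\sigma)+2w\le\log\tau(e^H)+2w .
\end{align*}
The last step is (\ref{klein}) with $f=\sigma$ and $g=e^H/\tau(e^H)$.

(b) For fixed $w$, as $n\to\infty$,
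\[
\lambda(n,w)\log n\to\frac{\pi^2}{(1+1/w)(1+3/w)^2}.
\]
If $\mu<\pi^2$, choose $w$ so that this limit exceeds $\mu$. Then (a) applies to all $n$ larger than a number depending only on $\mu$. For the remaining $n$ use $Y_n\le n\one$. If $\mu>\pi^2$, the example (\ref{ex}) gives
\[
\tau(e^{\mu Y_n/\log n})\ge\frac1n\exp\frac{\mu(\log n-1)^2}{\pi^2\log n}\to\infty .
\]
Theorem 2 is proved. \hfill$\Box$\medskip

For $N\ge2$ put $w_N=\sqrt{\log2N}$ and $\lambda_N=\lambda(N,w_N)$. Since $\sqrt{\theta(N,w_N)}=w_N/\pi+O(1)$,
\begin{equation}\label{lamN}
1/\lambda_N=\pi^{-2}\log N+O(\sqrt{\log N}).
\end{equation}
Let $0\le\lambda\le\lambda_N$. Apply (\ref{shift}) to $N$ steps of the submartingale $(X_{n+t})_{t\ge0}$, with $H=\lambda Y_n$. This gives the recursion $c_{n+N}(e^{\lambda x})\le e^{2w_N}c_n(e^{\lambda x})$. As $c_n(e^{\lambda x})$ is nondecreasing in $n$ and equals $1$ for $n=0$, we obtain
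\begin{equation}\label{rec}
\log c_n(e^{\lambda x})\le2w_N\lceil n/N\rceil,\qquad 0\le\lambda\le\lambda_N .
\end{equation}
\medskip

{\bf 5. Running examples one after another.}\medskip

{\bf Lemma 4.} {\it Consider two admissible sequences, of lengths $N$ and $n$, in dimensions $d'$ and $d''$, with sums $Y'$ and $Y''$. Realize them independently, and let $q\ge2$ be an integer. Then there is an admissible sequence of length $N+n$ in dimension $d'qd''$ whose sum $Y$ satisfies
\[
\|Y\|=(1-1/q)\|Y'\|+\|Y''\|,\qquad \tau(e^{\lambda Y})\ge\frac1q\,\tau(e^{\lambda(1-1/q)Y'})\,\tau(e^{\lambda Y''}).
\]}

Proof. Let $Q$ be the projection onto a uniformly chosen coordinate axis of $\mathbb R^q$, independent of both given filtered spaces. Put
\[
A_t=(1-1/q)A_t'\otimes\one\otimes\one\quad(t<N),\qquad A_{N+t}=\one\otimes Q\otimes A_t''\quad(t<n).
\]
Take $\F_t=\F_t'$ for $t<N$, and $\F_{N+t}=\F'_{N-1}\vee\sigma(Q)\vee\F_t''$. For $s\ge N$, condition (\ref{adm}) is inherited from $A''$. For $s<N$ its left side is at most
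\[
(1-1/q)\one+\one\otimes EQ\otimes EY''\le\one,
\]
because $EQ=\one/q$ and $EY''\le\one$. Both assertions now follow from
\[
Y=(1-1/q)Y'\otimes\one\otimes\one+\one\otimes Q\otimes Y''
\]
and independence. \hfill$\Box$\medskip

Put $B_N=\pi^{-2}(\log^2N-3\log N)$ and $d_N=N\lceil\log N\rceil$.\medskip

{\bf Proposition 3.} {\it For $N\ge3$ and $k\ge1$ there is an admissible sequence of length $kN$, in dimension at most $d_N^k$, with $\|Y_{kN}\|\ge kB_N$ almost surely.}\medskip

Proof. Join $k$ copies of the example (\ref{ex}) by Lemma 4, with $q=\lceil\log N\rceil$. Each copy contributes to the norm at least
\[
\pi^{-2}(1-1/\log N)(\log N-1)^2\ge B_N .
\]
\hfill$\Box$\bigskip

{\bf 6. Proof of Theorem 1.}\medskip

(a) Write $c_n=c_n(e^{\lambda x})$, so that $1\le c_n\le e^{\lambda n}$. Lemma 4 with $q=N\ge2$ and the bound $Y'\le N\one$ give $c_{N+n}\ge N^{-1}e^{-\lambda}c_Nc_n$. Since $c_n$ is nondecreasing,
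\[
\liminf_n\frac{\log c_n}n\ge\frac{\log c_N-\lambda-\log N}N .
\]
Taking the upper limit in $N$ shows that $\gamma(\lambda)$ exists.

Proposition 3 gives $c_{kN}\ge d_N^{-k}e^{\lambda kB_N}$, and so
\[
N\gamma(\lambda)\ge\lambda B_N-\log d_N=\frac{\lambda\log N}{\pi^2}\Big(\log N-3-\frac{\pi^2}\lambda\Big)-\log\lceil\log N\rceil .
\]
The right side is positive for large $N$, so $\gamma(\lambda)>0$. For small $\lambda$ take $N=\lceil\lambda^{-1}e^{7+\pi^2/\lambda}\rceil$. Then $\lceil\log N\rceil\le e^3/\lambda$, and the right side is at least $1$. Thus, for small $\lambda$,
\begin{equation}\label{low}
\gamma(\lambda)\ge1/N\ge e^{-8}\lambda\,e^{-\pi^2/\lambda}.
\end{equation}

For the upper bound take $N=\lfloor\exp(\pi^2/\lambda-C\lambda^{-1/2})\rfloor$. If $C$ is a sufficiently large absolute constant, (\ref{lamN}) shows that $\lambda\le\lambda_N$ for small $\lambda$. Then (\ref{rec}) gives
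\[
\gamma(\lambda)\le2w_N/N=\exp(-\pi^2/\lambda+O(\lambda^{-1/2})).
\]
This proves (a).\medskip

Parts (b), (c) and the first assertion of (d) follow from one pair of estimates. Let $L=L(n)$ satisfy $L/\log n\to\infty$ and $L/n\to0$, and put $u=n/L$. We claim the following.\smallskip

(U) There is $\lambda=\lambda(n)\sim\pi^2/\log u$ such that $\log c_n(e^{\lambda x})=o(L)$.\smallskip

(L) There are admissible sequences of length $n$, in dimension at most $e^L$, such that $\|Y_n\|\ge(1-o(1))\pi^{-2}L\log u$ almost surely, with a nonrandom $o(1)$.\smallskip

For (U) take $N=\lceil u\log u\rceil$ and $\lambda=\lambda_N$. By (\ref{lamN}), $\lambda\sim\pi^2/\log u$. By (\ref{rec}), $\log c_n(e^{\lambda x})\le2w_N(L/\log u+1)$. This is $o(L)$, since $w_N=O(\sqrt{\log u})$, $u\to\infty$ and $\log u=o(L)$.

For (L) use Proposition 3 with $N=\lfloor u\rfloor$ and $k=\lfloor L/\log d_N\rfloor$. Here $k\sim L/\log u\to\infty$ and $kN\le n$. The remaining increments are set to zero.\medskip

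(b) Take $L=m$. The inequality $x^m\le(m/(e\lambda))^me^{\lambda x}$ and (U) give
\[
c_n(x^m)^{1/m}\le(1+o(1))\frac m{e\lambda}\sim\frac{m\log u}{e\pi^2}.
\]
By (L), $c_n(x^m)\ge e^{-m}\big((1-o(1))\pi^{-2}m\log u\big)^m$, which is the matching lower bound.\medskip

(c) Take $L=\pi^2y/\log(n/y)$. It satisfies the assumptions above, and $\log u\sim\log(n/y)$. By (U) and Markov's inequality,
\[
\log p_n(y)\le-\lambda y+o(L)=-(1+o(1))L .
\]
For fixed $\epsilon>0$, apply (L) with $(1+\epsilon)L$ in place of $L$. For large $n$ it gives $\|Y_n\|\ge y$ almost surely, so $p_n(y)\ge e^{-(1+\epsilon)L}$.\medskip

(d) Under the first assumption take $L=\log d$. By Jensen's inequality, $e^{\lambda E\|Y_n\|}\le d\,\tau(e^{\lambda Y_n})$. So (U) gives $D_n(d)\le(1+o(1))L/\lambda$. The matrices in (L), padded with zeros, give the matching lower bound.

Now let $\log d/\log n\to\kappa\in(0,\infty)$. Then (\ref{norm}) says that $\pi^2D_n(d)/\log^2n\to\kappa$. Let $\varphi$ be the function on $[0,\infty)$ that equals $\sqrt k$ at each integer $k$ and is linear between consecutive integers. We shall prove that
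\begin{equation}\label{phi}
\limsup_n\frac{\pi^2D_n(d)}{\log^2n}\le\varphi(\kappa)^2 .
\end{equation}

This is enough. If $\kappa$ is not an integer, then $\varphi(\kappa)^2<\kappa$, and (\ref{norm}) fails. If $\kappa=k$ is an integer, apply Proposition 3 with
\[
N=\big\lfloor\min\{n/k,\ d^{1/k}/\lceil\log n\rceil\}\big\rfloor .
\]
Then $kN\le n$, $d_N^k\le d$ and $\log N\sim\log n$. So $D_n(d)\ge kB_N\sim k\pi^{-2}\log^2n$, and (\ref{norm}) holds.

To prove (\ref{phi}), take $X\in G_d$ with $E\|Y_n\|>0$. Let $\rho$ be a measurable rank one projection onto a top eigenvector of $Y_n$. Then $\delta=1/d$ and $\Lambda/\delta=E\|Y_n\|$. Use Proposition 1 with $\sigma=\delta\one$ and $w=w_n$. Here $\delta_j=\delta$ for $j<J:=\lfloor w^{-1}\log d\rfloor+1$, and $\delta_j=0$ otherwise. Hence
\begin{equation}\label{top}
\sqrt{E\|Y_n\|}\le\sqrt2+\frac{w+3}\pi\sum_{j<J}\sqrt{\Lambda_j/\Lambda}.
\end{equation}

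Put $K=\lceil w^{-1}\log2n\rceil+3$. A geometric progression with ratio $e^{Kw}$ has at most one point in $[e^{-2w}/n,2e^w)$. On each side of this interval, the values of $\psi$ along the progression have sum at most $2e^{-w}$. So the sum of $\Lambda_j$ over any residue class modulo $K$ is at most $(1+4e^{-w})\Lambda$.

Write $J=iK+r$ with $0\le r<K$. Among $0,\dots,J-1$, there are $r$ residue classes with $i+1$ elements and $K-r$ classes with $i$ elements. The Cauchy--Schwarz inequality within each class gives
\[
\frac1{\sqrt{1+4e^{-w}}}\sum_{j<J}\sqrt{\Lambda_j/\Lambda}\le r\sqrt{i+1}+(K-r)\sqrt i=K\varphi(J/K).
\]
Since $w\to\infty$, $(w+3)K\sim\log n$ and $J/K\to\kappa$, (\ref{top}) implies (\ref{phi}). Theorem 1 is proved. \hfill$\Box$\bigskip

{\bf 7. Some open problems.}\medskip

{\bf Problem 1.} Find the order of $\gamma(\lambda)e^{\pi^2/\lambda}$ as $\lambda\to0$. By (\ref{low}) and Theorem 1(a), it lies between a multiple of $\lambda$ and $\exp(O(\lambda^{-1/2}))$.

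{\bf Problem 2.} Decide whether the inequality in Theorem 2(b) holds for $\mu=\pi^2$.

{\bf Problem 3.} Find the asymptotics of $D_n(d)$ when $\log d/\log n$ tends to a noninteger $\kappa>1$. We do not claim that (\ref{phi}) is sharp there.

\begin{thebibliography}{99}

\bibitem{C} Carlen, E. (2010). Trace inequalities and quantum entropy: an introductory course. {\sl Contemp. Math.} {\bf 529}, 73--140.

\bibitem{GS} Galtchouk, L., and Sonin, I. (2010). On some estimates for bounded submartingales and the shift inequality. arXiv:1008.0573.

\bibitem{GK} Gohberg, I., and Krein, M. (1970). {\sl Theory and Applications of Volterra Operators in Hilbert Space.} Amer. Math. Soc., Providence.

\bibitem{JOWZ} Jiao, Y., Os\c{e}kowski, A., Wu, L., and Zuo, Y. (2026). Best constants in noncommutative Burkholder inequalities. arXiv:2609.30600.

\bibitem{J} Junge, M. (2002). Doob's inequality for non-commutative martingales. {\sl J. Reine Angew. Math.} {\bf 549}, 149--190.

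\bibitem{JX} Junge, M., and Xu, Q. (2005). On the best constants in some non-commutative martingale inequalities. {\sl Bull. London Math. Soc.} {\bf 37}, 243--253.

\bibitem{L} Landau, E. (1913). Absch\"atzung der Koeffizientensumme einer Potenzreihe. {\sl Arch. Math. Phys.} {\bf 21}, 42--50, 250--255.

\bibitem{M} Mei, T. (2006). Notes on matrix valued paraproducts. {\sl Indiana Univ. Math. J.} {\bf 55}, 747--760.

\bibitem{NPTV} Nazarov, F., Pisier, G., Treil, S., and Volberg, A. (2002). Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts. {\sl J. Reine Angew. Math.} {\bf 542}, 147--171.

\bibitem{SZ} Sukochev, F., and Zhou, D. (2025). Noncommutative sharp dual Doob inequalities. arXiv:2501.07064.

\bibitem{T} Tropp, J. (2011). Freedman's inequality for matrix martingales. {\sl Electron. Commun. Probab.} {\bf 16}, 262--270.

\end{thebibliography}
\end{document}
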